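\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\compl}[1]{\overline{#1}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\lind}{lind}
\DeclareMathOperator{\vlind}{\overrightarrow{\lind}}
\DeclareMathOperator{\spn}{span}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{On Index Coding and Graph Homomorphism:\\ A Short Proof via Forbidden Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the two main theorems of Ebrahimi and Jafari Siavoshani on \emph{index coding} with a finite side information digraph. The first says that, over any fixed finite alphabet, the optimal broadcast rate is monotone under homomorphisms of complements. The second says that a digraph has a scalar linear code of length $k$ over $\F_q$ exactly when its complement is homomorphic to the complement of a fixed digraph $H^q_k$ with $\frac{q^k-1}{q-1}q^{k-1}$ nodes.

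We read both theorems off the standard description of the differences between message tuples that an encoder must distinguish. The first takes one substitution, and the second takes two equivalences, for all $q$ and $k$. The proof is self-contained, constructs no decoder and does not pass through minrank.

We also show that every digraph which can replace $H^q_k$ in the second theorem contains it as an induced subdigraph.
\end{abstract}

\section{Introduction}\label{sec:intro}
In the \emph{index coding} problem of Birk and Kol \cite{BK}, a single broadcast has to serve several receivers, each of which already holds some of the messages. The problem is closely tied to network coding \cite{ERL} and to interference alignment \cite{MCJ}.

We consider instances in which every message is requested by exactly one receiver, so that the side information forms a digraph. Ebrahimi and Jafari Siavoshani \cite{EJ} obtained two main theorems for such instances. The first (Theorem~\ref{thm:mono} below) transfers codes, linear or not, along homomorphisms of complements. Their proof splits the nodes into cliques, determines the edges between the cliques, and translates the code by merging each clique. The second (Theorem~\ref{thm:univ}) turns scalar linear coding into a homomorphism problem. They treat $q=2$ using two partitions of the messages and minimal sufficient families of transmissions, and obtain the converse from the first theorem and a code for $H^2_k$. Several steps, and the case of general $q$, are deferred to a technical report, which we have not seen.

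The shortest earlier route to Theorem~\ref{thm:univ} that we know goes through \emph{minrank}. One first proves that the scalar linear index equals minrank (\cite{BBJK}; see \cite[Lemma~3.5]{DSC} for general $q$). This means extracting a linear decoding equation for each receiver, stacking these equations into a matrix and, conversely, building an encoder and decoders from such a matrix. One then factors the matrix, following Peeters \cite{Pee}, and reads the factors as a homomorphism. This step is written for undirected graphs in \cite{CH,ChH}. It extends to digraphs, and rescaling the factors gives the stated number of nodes.

Our proof works with the encoder alone. An encoder is valid exactly when it detects certain \emph{forbidden differences}, which are sums over a node and its outgoing neighbours in the complement. Applying a homomorphism to the terms of this sum proves Theorem~\ref{thm:mono}, with no clique decomposition and no case distinction. Applying a linear encoder to the same sum proves both directions of Theorem~\ref{thm:univ} together. The decoders, the matrix, its rank and its factorisation all disappear. The one remaining fact of linear algebra is that a vector outside a subspace lies outside some hyperplane containing that subspace.

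The ingredients are known, and our contribution is the shorter route through them. The validity test is the one behind the confusion graph \cite{BBJK,ALSWH}. For linear codes, Dau, Skachek and Chee state it in terms of differences and of spans, and the first of our two equivalences is \cite[Corollary~3.10]{DSC}. The separation step appears in an argument about minrank that Alishahi and Meunier credit to Haviv \cite[Lemma~5]{AM}. The idea of merging the messages with a common image, and the digraphs $H^q_k$, come from \cite{EJ,EJ2}. None of these results is assumed in our proofs.

We fix the terminology in \S\ref{sec:notation} and prove the two theorems in \S\ref{sec:mono} and \S\ref{sec:univ}. In \S\ref{sec:app}, which the proofs do not depend on, we recover some known bounds and show that $H^q_k$ cannot be made smaller.

\section{Notation and Problem Statement}\label{sec:notation}

\subsection{Notation and Preliminaries}
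Digraphs are finite, non-empty and loop-less. Two distinct nodes form an edge $(v,u)$ of the complement $\compl{G}$ when $(v,u)\notin E(G)$. We write $N^+_G(v)$ for the outgoing neighbours of $v$ in $G$, and put
\[
I_G(v)\triangleq N^+_{\compl{G}}(v).
\]
Thus $V(G)$ is the disjoint union of $\{v\}$, $N_G^+(v)$ and $I_G(v)$.

\begin{definition}
We write $G\preccurlyeq H$ if there is a homomorphism from $\compl{G}$ to $\compl{H}$, that is, a map $\phi:V(G)\to V(H)$ such that $u\in I_G(v)$ implies $\phi(u)\in I_H(\phi(v))$.
\end{definition}

\emph{Lines} and \emph{hyperplanes} of $\F_q^k$ are linear subspaces of dimension $1$ and $k-1$, respectively. The span of the empty set is $\{0\}$.

\subsection{Problem Statement}
Let $\set{X}$ and $\set{Y}$ be finite alphabets with $|\set{X}|\ge2$. The transmitter holds a tuple $x\in\set{X}^{V(G)}$. Receiver $v$ wants $x_v$ and knows $x_u$ for all $u\in N_G^+(v)$.

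\begin{definition}[Valid Encoder]
An encoder $\Phi:\set{X}^{V(G)}\to\set{Y}^\ell$ is \emph{valid} for $G$ if, for each $v$, the message $x_v$ is a function of $\Phi(x)$ and $(x_u:u\in N^+_G(v))$. Its \emph{rate} is $\ell\log|\set{Y}|/\log|\set{X}|$.
\end{definition}

\begin{definition}
The infimum of the rates of valid encoders for $G$ is denoted by\\
(i) $\ind_{\set{X}}(G)$, when $\set{X}$ is fixed;\\
(ii) $\ind(G)$, when $\set{X}$ also varies;\\
(iii) $\vlind_{q^t}(G)$, when $\set{X}=\F_q^t$, $\set{Y}=\F_q$ and $\Phi$ is $\F_q$-linear;\\
(iv) $\lind_q(G)$, in the case $t=1$ of (iii).
\end{definition}

We regard $\set{X}$ as an abelian group. For $\F_q^t$ we use its own addition, and any other alphabet is labelled by the integers modulo $|\set{X}|$. This places no restriction on $\Phi$. For $a\in\set{X}$, the tuple with $a$ in position $u$ and $0$ elsewhere is written $a\,e_u$.

\section{Index Coding via Forbidden Differences}\label{sec:mono}
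This section proves the first theorem, which concerns arbitrary codes.

\begin{theorem}[{\cite[Theorem~1]{EJ}}]\label{thm:mono}
If $G\preccurlyeq H$, then for every source alphabet $\set{X}$,
\[
\ind_{\set{X}}(G)\le\ind_{\set{X}}(H).
\]
\end{theorem}

The idea is that a homomorphism carries the differences which an encoder for $G$ must detect to differences which an encoder for $H$ already detects. We first name these differences.

\begin{definition}
A tuple $d\in\set{X}^{V(G)}$ is \emph{forbidden} for $G$ if, for some node $v$, it is non-zero at $v$ and zero on $N_G^+(v)$. Equivalently,
\begin{equation}\label{eq:d}
d=d_v\,e_v+\sum_{u\in I_G(v)}d_u\,e_u,\qquad d_v\ne0.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:valid}
An encoder $\Phi$ is valid for $G$ if and only if $\Phi(x+d)\neq\Phi(x)$ for every $x$ and every forbidden $d$.
\end{lemma}
\begin{proof}
Receiver $v$ can determine its message exactly when $\Phi$ distinguishes any two tuples that agree on $N_G^+(v)$ and differ at $v$. These are the pairs $x$, $x+d$ with $d$ as in \eqref{eq:d}.
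\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Given a homomorphism $\phi:\compl{G}\to\compl{H}$, define an additive map $S:\set{X}^{V(G)}\to\set{X}^{V(H)}$ by $Sx=\sum_u x_u\,e_{\phi(u)}$. It sends \eqref{eq:d} to
\[
Sd=d_v\,e_{\phi(v)}+\sum_{u\in I_G(v)}d_u\,e_{\phi(u)}.
\]
Every $\phi(u)$ in the last sum lies in $I_H(\phi(v))$, so $Sd$ is forbidden for $H$. Hence, for any valid encoder $\Phi$ for $H$,
\[
\Phi(S(x+d))=\Phi(Sx+Sd)\ne\Phi(Sx).
\]
By Lemma~\ref{lem:valid}, $\Phi\circ S$ is valid for $G$, and it has the same rate as $\Phi$.
\end{proof}

The alphabet was arbitrary, and $S$ is $\F_q$-linear when $\set{X}=\F_q^t$. The same proof therefore gives the other versions of the theorem.

\begin{corollary}[{\cite[Corollary~1]{EJ}}]\label{cor:mono}
If $G\preccurlyeq H$, then for every prime power $q$ and every $t\ge1$,
\begin{enumerate}
\item $\ind(G)\le\ind(H)$,
\item $\vlind_{q^t}(G)\le\vlind_{q^t}(H)$,
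\item $\lind_q(G)\le\lind_q(H)$.
\end{enumerate}
\end{corollary}

\section{An Equivalent Formulation of Scalar Linear Codes by Lines and Hyperplanes}\label{sec:univ}
We now apply Lemma~\ref{lem:valid} to linear encoders. The argument does not use Theorem~\ref{thm:mono}.

\begin{theorem}[{\cite[Theorem~2]{EJ}}]\label{thm:univ}
Let $k\ge1$ be an integer and $q$ a prime power. There is a digraph $H^q_k$ on $\frac{q^k-1}{q-1}q^{k-1}$ nodes such that, for all digraphs $G$,
\[
\lind_q(G)\le k\iff G\preccurlyeq H^q_k.
\]
\end{theorem}

We begin with the construction. The nodes of $H^q_k$ are the pairs $(L,U)$ of a line $L$ and a hyperplane $U$ of $\F_q^k$ with $L\not\subseteq U$. The edges of its complement are given by
\begin{equation}\label{eq:H}
\big((L,U),(L',U')\big)\in E(\compl{H^q_k})\iff L'\subseteq U,
\end{equation}
which creates no loops. There are $\frac{q^k-1}{q-1}$ hyperplanes, and $\frac{q^k-q^{k-1}}{q-1}=q^{k-1}$ lines lie outside each of them. This gives the stated number of nodes.

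\begin{proof}[Proof of Theorem~\ref{thm:univ}]
A shorter code can be padded with zeros. So $\lind_q(G)\le k$ means that $\Phi(x)=\sum_u x_ub_u$ is valid for some choice of vectors $b_u\in\F_q^k$, $u\in V(G)$. For any such vectors, the following are equivalent:
\begin{itemize}
\item[(a)] $\Phi$ is valid for $G$;
\item[(b)] for every $v$, we have $b_v\notin\spn\{b_u:u\in I_G(v)\}$;
\item[(c)] for every $v$, some hyperplane $U_v$ contains all $b_u$ with $u\in I_G(v)$ but does not contain $b_v$.
\end{itemize}
Indeed, by Lemma~\ref{lem:valid} and linearity, (a) says that
\[
\Phi(d)=d_vb_v+\sum_{u\in I_G(v)}d_ub_u\ne0
\]
for every $d$ as in \eqref{eq:d}. After division by $d_v$, this is (b). Next, (b) is equivalent to (c) because a subspace is the intersection of the hyperplanes that contain it.

By \eqref{eq:H}, the conditions in (c) say precisely that
\[
v\mapsto(\spn\{b_v\},\,U_v)
\]
is a homomorphism from $\compl{G}$ to $\compl{H^q_k}$. Every homomorphism has this form, since every line is spanned by a vector.
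\end{proof}

Our $H^q_k$ is the digraph of Ebrahimi and Jafari Siavoshani, written without coordinates. In \cite[Construction~1]{EJ2}, a node is a pair $(a,b)$ of vectors, each with first non-zero entry $1$, such that $\langle a,b\rangle\ne0$. The complement has an edge from $(a,b)$ to $(a',b')$ when $\langle a,b'\rangle=0$. Thus $(a,b)\mapsto(\spn\{b\},a^\perp)$ is an isomorphism. For $q=2$, the node $v_{(I,J)}$ of \cite{EJ} is the pair of indicator vectors of $I$ and $J$.

\section{Application}\label{sec:app}
We close with some consequences of the two theorems and of the description \eqref{eq:H}.

\subsection{Upper and Lower Bounds}
The following bounds are known. In both examples, $k=\lind_q(G)$.

\begin{example}
A proper $r$-colouring of $\compl{G}$ shows that $G\preccurlyeq\compl{K_r}$, so $k\le r$ by Corollary~\ref{cor:mono}. In the other direction, $(L,U)\mapsto L$ is a proper colouring of $\compl{H^q_k}$, and Theorem~\ref{thm:univ} pulls it back to $\compl{G}$. The chromatic number therefore satisfies
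\[
k\le\chi(\compl{G})\le\frac{q^k-1}{q-1}.
\]
The second inequality is \cite[Theorem~3]{EJ2}, which extends a binary bound of \cite{LS}.
\end{example}

\begin{example}
For any prime power $p$, Theorem~\ref{thm:univ} and Corollary~\ref{cor:mono} give $\lind_p(G)\le\lind_p(H^q_k)$. This is the change of field bound of \cite[Theorem~4]{EJ}.
\end{example}

\subsection{Minimality of $H^q_k$}
It is noted in \cite{EJ2} that the smallest digraph with the property in Theorem~\ref{thm:univ} is obtained by passing to a core. We show that $H^q_k$ is already the smallest one. In particular, the construction in \S\ref{sec:univ} is forced, up to isomorphism, by the statement of the theorem.

\begin{theorem}\label{thm:min}
Fix $k\ge1$ and a prime power $q$. Let $H$ be a digraph such that, for all digraphs $G$, we have $\lind_q(G)\le k$ if and only if $G\preccurlyeq H$. Then $H$ has an induced subdigraph isomorphic to $H^q_k$.
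\end{theorem}
\begin{proof}
We first show that every homomorphism $f$ from $\compl{H^q_k}$ to itself is injective. Write $f(L,U)=(\lambda(L,U),\mu(L,U))$. For a subspace $W$ of $\F_q^k$, let $\sigma(W)$ be the sum of the lines $\lambda(L',U')$ over all nodes $(L',U')$ with $L'\subseteq W$. The map $\sigma$ preserves inclusion, and every node $(L,U)$ satisfies
\begin{equation}\label{eq:sigma}
\lambda(L,U)\subseteq\sigma(L),\qquad \sigma(U)\subseteq\mu(L,U).
\end{equation}
The first inclusion holds by definition, and the second holds because $f$ preserves the edges \eqref{eq:H}.

Suppose that $W\not\subseteq W'$, and choose a node $(L,U)$ with $L\subseteq W$ and $W'\subseteq U$. By \eqref{eq:sigma}, $\sigma(W)$ contains $\lambda(L,U)$, whereas $\sigma(W')$ lies in $\mu(L,U)$ and so does not. Hence $\sigma$ is injective. It therefore maps each strictly increasing chain of $k+1$ subspaces to another such chain, and so it preserves dimension. Both inclusions in \eqref{eq:sigma} are then equalities, and $f(L,U)=(\sigma(L),\sigma(U))$ is injective. Since the digraph is finite, $f$ is an automorphism.

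By reflexivity of $\preccurlyeq$, both $H$ and $H^q_k$ have scalar linear index at most $k$. Thus there are homomorphisms $\alpha:\compl{H^q_k}\to\compl{H}$ and $\beta:\compl{H}\to\compl{H^q_k}$. As $\beta\circ\alpha$ is an automorphism, $\alpha$ is injective and preserves non-edges as well as edges. Its image is the required subdigraph.
\end{proof}

\end{document}
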